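\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1\,}}

\title{A Moment-Matching Analysis of Constant\\ Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic gradient descent (SGD) with a constant learning rate can serve as an approximate posterior sampler. Mandt, Hoffman and Blei modeled it as an Ornstein-Uhlenbeck process and found the rate whose stationary distribution is closest to the posterior in Kullback-Leibler divergence. We give a simpler proof of their theorem. The optimal rate is the one at which SGD and the posterior have the same mean loss, and a change of scale shows that the extra cost of any other rate is itself a divergence. The argument needs no matrix equation, determinant, Gaussian divergence formula or first-order condition. We also prove their theorems on full preconditioning and Fisher scoring by a direct check, which avoids a faulty step in the published derivations.
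\end{abstract}

\section{Introduction}

When its learning rate is held fixed, stochastic gradient descent (SGD) keeps fluctuating around a minimum of the loss. If the loss is a negative log posterior, one may hope to use these fluctuations as posterior samples.

\citet{mhb16} turned this hope into a variational problem. They replaced SGD by a diffusion and minimized the Kullback-Leibler (KL) divergence from its stationary distribution to the posterior. Their main theorem identifies the best learning rate as
\begin{equation}\label{eq:rate}
\epsilon^*=\frac{2DS}{N\Tr C},
\end{equation}
where $D$ is the dimension, $S$ the minibatch size, $N$ the number of data points and $C$ the covariance of the gradient noise. Their proof is the simplest earlier one we know. It derives a matrix Lyapunov equation for the stationary covariance and writes the divergence between two Gaussians in terms of a trace and log-determinants. It then uses the equation twice to eliminate the unknown covariance, and minimizes what remains.

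Our proof compares divergences without evaluating them. Changing the learning rate dilates the stationary distribution. Since KL divergence does not depend on coordinates, we can keep that distribution fixed and dilate the posterior instead. The dilated posteriors form an exponential family whose sufficient statistic is the loss. So the stationary distribution matters only through one number, its mean loss.

This leads to the following results:
\begin{itemize}
\item We prove Eq.~\ref{eq:rate} for every positive definite Hessian and every nonzero noise covariance, with an exact expression for the cost of any other rate.
\item We prove the two companion theorems of \citet{mhb16}, on preconditioned SGD and on stochastic gradient Fisher scoring, by one invariance check of a standard kind.
\item We show that the argument for Eq.~\ref{eq:rate} also works for homogeneous losses that are not quadratic. We also show that the published formula for the best \emph{diagonal} preconditioner is false in general.
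\end{itemize}

Section~\ref{sec:model} fixes the model and Section~\ref{sec:proofs} proves the three theorems. Section~\ref{sec:examples} treats homogeneous losses and diagonal preconditioners, and is not needed for those proofs. Section~\ref{sec:related} discusses earlier work.

\section{The Continuous-Time Model}\label{sec:model}

We adopt the setting of \citet{mhb16}. As in their paper, the theorems are exact statements about a diffusion that models SGD.

\subsection{Problem setup}

Let $\Loss(\theta)$, $\theta\in\mathbb{R}^D$, be the negative log joint density divided by $N$, so that the posterior is
\[
f(\theta)\propto\exp\{-N\Loss(\theta)\}.
\]
Constant SGD repeats the step $\theta\leftarrow\theta-\epsilon\,\hat g_S(\theta)$, where $\hat g_S$ is an unbiased estimate of $\nabla\Loss$ from a minibatch of size $S$.

We write $\KL{q}{f}=\E_q[\log(q/f)]$, with the value $+\infty$ if $q$ has no density. We use two elementary properties. The divergence is nonnegative and vanishes only when its arguments agree (Jensen's inequality). It is also unchanged when the same invertible linear map is applied to both distributions, because the Jacobians cancel in $q/f$.

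\subsection{The stationary distribution}

\parhead{Assumptions 1--4.}
(1) The gradient noise is centered Gaussian with covariance $C/S$.
(2) The matrix $C=BB^\top\neq0$ is constant.
(3) The iteration is replaced by a diffusion in which each step takes time $\epsilon$.
(4) The loss is $\Loss(\theta)=\frac12\theta^\top A\theta$, with $A$ symmetric positive definite.

Together these specify the Ornstein-Uhlenbeck process
\begin{equation}\label{eq:ou}
d\theta(t)=-A\theta(t)\,dt+\sqrt{\epsilon/S}\,B\,dW(t),
\end{equation}
where $W$ is standard Brownian motion. Its solution is
$\theta(t)=e^{-At}\theta(0)+\sqrt{\epsilon/S}\int_0^te^{-A(t-s)}B\,dW(s)$.
Reverse time in the integral and let $t\to\infty$. From any initial distribution, $\theta(t)$ converges in law to the square-integrable random vector
\begin{equation}\label{eq:stat}
\sqrt{\epsilon/S}\int_0^\infty e^{-As}B\,dW(s).
\end{equation}
The law $q_\epsilon$ of this vector is therefore the unique stationary distribution.

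\section{Approximate Inference by Moment Matching}\label{sec:proofs}

We first tune a scalar learning rate, which is the main result, and then a full matrix.

\subsection{Constant stochastic gradient descent}

For $r>0$, let $f_r\propto\exp\{-rN\Loss\}$ be the tempered posterior.

\paragraph{Theorem 1 (constant SGD).}
\emph{Under Assumptions 1--4, the rate $\epsilon^*=2DS/(N\Tr C)$ minimizes $\KL{q_\epsilon}{f}$ over $\epsilon>0$. More precisely, for every $r>0$,}
\begin{equation}\label{eq:pyth}
\KL{q_{r\epsilon^*}}{f}=\KL{q_{\epsilon^*}}{f}+\KL{f}{f_r}.
\end{equation}

\noindent\emph{Proof.} Write $q=q_{\epsilon^*}$. By It\^o's formula, $|\theta(t)|^2$ has drift $-4\Loss(\theta)+\frac{\epsilon}{S}\Tr C$. In the stationary process $\E|\theta(t)|^2$ is finite and constant, so this drift has mean zero. Hence
\begin{equation}\label{eq:match}
\E_q[\Loss]=\frac{\epsilon^*\Tr C}{4S}=\frac{D}{2N}=\E_f[\Loss],
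\end{equation}
where the last equality holds because $2N\Loss$ is $\chi^2_D$-distributed under $f$.

The map $\theta\mapsto\theta/\sqrt r$ takes $q_{r\epsilon^*}$ to $q$, by Eq.~\ref{eq:stat}, and takes $f$ to $f_r$. Therefore
\[
\KL{q_{r\epsilon^*}}{f}=\KL{q}{f_r}=\KL{q}{f}+\E_q[\log(f/f_r)].
\]
Since $\log(f/f_r)$ is an affine function of $\Loss$, Eq.~\ref{eq:match} lets us replace $\E_q$ by $\E_f$. The last term becomes $\KL{f}{f_r}\ge0$. \hfill\qedsymbol

\medskip
The minimizer is unique whenever $\KL{q}{f}$ is finite, because $f_r\ne f$ for $r\neq1$. This includes every positive definite $C$, for which Eq.~\ref{eq:stat} is a nondegenerate Gaussian vector. If $\KL{q}{f}$ is infinite, Eq.~\ref{eq:pyth} still holds and every rate has infinite divergence. As $q_\epsilon$ depends on $\epsilon$ and $S$ only through $\epsilon/S$, the theorem also settles their joint optimization.

The cost of a wrong rate can be read off as well. We have $\log(f/f_r)=(r-1)N\Loss-\frac D2\log r$, so missing $\epsilon^*$ by a factor $r$ adds exactly $\frac D2(r-1-\log r)$ to the divergence.

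\subsection{Preconditioning and stochastic gradient Fisher scoring}

Multiplying the noisy gradient by a symmetric positive definite matrix $H$ gives the process
\begin{equation}\label{eq:pre}
d\theta(t)=-HA\theta(t)\,dt+HV^{1/2}\,dW(t),
\end{equation}
with $V=\frac\epsilon SC$. Stochastic gradient Fisher scoring (SGFS) also adds $\sqrt\epsilon\,HE\xi$ to each step, where $\xi$ is an independent standard Gaussian vector \citep{ahn12}. With $S=1$, as in \citet{mhb16}, its diffusion is Eq.~\ref{eq:pre} with $V=\epsilon C+EE^\top$.

The matrix $HA$ is similar to $H^{1/2}AH^{1/2}$, so its eigenvalues are positive. As in Section~\ref{sec:model}, there is a unique stationary distribution, which we call $q^H$. We take $V$ to be invertible, as the formulas below require.

\paragraph{Theorem 2 (preconditioned constant SGD).}
\emph{For preconditioned SGD under Assumptions 1--4, the unique minimizer of $\KL{q^H}{f}$ is $H^*=\frac{2S}{\epsilon N}C^{-1}$, and the minimum is zero.}

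\paragraph{Theorem 3 (SGFS).}
\emph{For SGFS under Assumptions 1--4, the unique minimizer of $\KL{q^H}{f}$ is $H^*=\frac2N(\epsilon C+EE^\top)^{-1}$, and the minimum is zero.}

\medskip
\noindent\emph{Proof of both theorems.} It suffices to show that $f$ is stationary exactly when $H=\frac2NV^{-1}$. Start Eq.~\ref{eq:pre} from $f$. The equation is linear, so $\theta(t)$ stays centered Gaussian. By It\^o's formula its covariance satisfies
\begin{equation}\label{eq:cov}
\dot\Sigma=HVH-HA\Sigma-\Sigma AH,\qquad \Sigma(0)=(NA)^{-1}.
\end{equation}
The solution of this autonomous equation is constant if and only if $\dot\Sigma(0)=HVH-\frac2NH$ vanishes, that is, if and only if $H=\frac2NV^{-1}$. \hfill\qedsymbol

\medskip
Since the minimum is zero, allowing nonsymmetric preconditioners cannot improve on $H^*$.

\section{Examples}\label{sec:examples}

The first example shows that the proof of Theorem 1 does not rely on either distribution being Gaussian. The second explains why we do not reprove the published corollaries on diagonal preconditioners.

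\subsection{Homogeneous losses}

Let $\Loss$ be twice continuously differentiable, positive away from $0$, and homogeneous of degree $p\ge2$, so that $\Loss(\lambda\theta)=\lambda^p\Loss(\theta)$ for $\lambda>0$. Replace $A\theta$ by $\nabla\Loss(\theta)$ in Eq.~\ref{eq:ou}. Assume that at the rate $\epsilon^*$ this process has a unique stationary distribution $q$, with finite $p$th moment. Then Eq.~\ref{eq:pyth} holds with the same $\epsilon^*$.

To see this, recall Euler's identity $\theta\cdot\nabla\Loss=p\Loss$. The drift of $|\theta|^2$ is now $-2p\Loss+\frac{\epsilon^*}{S}\Tr C$, so $p\,\E_q[\Loss]=D/N$. Integration by parts gives $p\,\E_f[\Loss]=\E_f[\theta\cdot\nabla\Loss]=D/N$, so the means again agree. Next put $\lambda=r^{1/p}$. A process $\theta(t)$ solves the equation at rate $\epsilon^*$ exactly when $\lambda\theta(\lambda^{p-2}t)$ solves it at rate $r\epsilon^*$, with a rescaled Brownian motion. Thus $q_{r\epsilon^*}$ exists and is unique, and $\theta\mapsto\theta/\lambda$ takes it to $q$ and takes $f$ to $f_r$. The rest of the proof is unchanged.

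\subsection{Diagonal preconditioners}

Corollaries 1 and 2 of \citet{mhb16} assert, in our notation, that the best diagonal preconditioner is $H_{kk}=2/(NV_{kk})$. Take
\[
A=I,\qquad V=\frac2N\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad H=\begin{pmatrix}x&0\\0&y\end{pmatrix}.
\]
Setting $\dot\Sigma=0$ in Eq.~\ref{eq:cov} gives the stationary covariance and its determinant,
\[
N\Sigma=\begin{pmatrix}x&\frac{2xy}{x+y}\\[2pt]\frac{2xy}{x+y}&2y\end{pmatrix},
\qquad
\det(N\Sigma)=2xy\,\frac{x^2+y^2}{(x+y)^2}.
\]
The usual formula for two Gaussians then yields
\[
2\,\KL{q^H}{f}=x+2y-2-\log(2xy)-\log\frac{x^2+y^2}{(x+y)^2}.
\]
At the asserted optimum $(x,y)=(1,\frac12)$, the derivative in $x$ is $-\frac85+\frac43=-\frac4{15}$. That point is therefore not a minimizer.

The published derivations of Theorems 2 and 3 minimize over $H$ as though $\det(\Sigma H^{-1})$ were constant. The journal version states explicitly that $\Sigma H^{-1}$ does not depend on $H$ \citep[proof of Theorem 2]{mhb17}. The determinant above shows that it does. This error does not affect their proof of Theorem 1, and the statements of Theorems 2 and 3 are correct, as shown in Section~\ref{sec:proofs}.

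\section{Related Work}\label{sec:related}

The argument combines ideas from stochastic optimization and information theory.

\parhead{SGD as approximate inference.}
The variational problem and the optimal parameters in Theorems 1--3 are due to \citet{mhb16}. Their journal paper keeps the same proof of Theorem 1 \citep{mhb17}. The two facts about $q_\epsilon$ that we use, its scaling in $\epsilon$ and its mean loss, both appear there as consequences of the Lyapunov equation. Our contribution is to move the scaling onto the posterior, after which these facts give optimality with no further calculation. \citet{liu21} solve a discrete-time version of the problem, again by differentiating the Gaussian formula. \citet{negrea22} justify the Ornstein-Uhlenbeck model as a large-sample limit.

\parhead{Stationary identities.}
Averaging the drift of $|\theta|^2$ is the classical virial argument. Its discrete-time form for SGD is the first fluctuation-dissipation relation of \citet{yaida19}. The view of the learning rate as a temperature is also well established; see that paper and \citet{chaudhari18}.

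\parhead{Information projections.}
After the change of scale, Eq.~\ref{eq:pyth} is an instance of the Pythagorean identity for exponential families \citep{csiszar75}. The last two sentences of our proof are the standard argument for that identity. Fitting the temperature of a posterior to a fixed distribution also arises in generalized Bayesian inference, where \citet{onizuka26} carries out the KL minimization using the Gaussian formula.

\parhead{Scalable MCMC.}
Checking directly that the target is invariant is the usual way to validate a sampler, and we claim no novelty for this method in Theorems 2 and 3. \citet{ahn12} derive SGFS by such a check in discrete time, and \citet{ma15} describe the general relation between drift and noise that preserves a given target.

\section{Conclusions}

The KL-optimal learning rate of constant SGD is the rate at which its mean loss equals that of the posterior. One scalar balance identifies this rate, and one change of scale proves that it is optimal. With a full preconditioner the posterior itself can be made stationary, so optimality follows from an invariance check. Diagonal preconditioners fall under neither argument, and the best one is not in general given by the inverse diagonal of the noise covariance.

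\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2012)]{ahn12}
S.~Ahn, A.~Korattikara and M.~Welling.
Bayesian posterior sampling via stochastic gradient Fisher scoring.
\emph{ICML}, 2012. arXiv:1206.6380.

\bibitem[Chaudhari and Soatto(2018)]{chaudhari18}
P.~Chaudhari and S.~Soatto.
Stochastic gradient descent performs variational inference, converges to limit cycles for deep networks.
\emph{ICLR}, 2018.

\bibitem[Csisz\'ar(1975)]{csiszar75}
I.~Csisz\'ar.
$I$-divergence geometry of probability distributions and minimization problems.
\emph{Annals of Probability}, 3(1):146--158, 1975.

\bibitem[Liu et~al.(2021)]{liu21}
K.~Liu, L.~Ziyin and M.~Ueda.
Noise and fluctuation of finite learning rate stochastic gradient descent.
\emph{ICML}, 2021. arXiv:2012.03636.

\bibitem[Ma et~al.(2015)]{ma15}
Y.-A.~Ma, T.~Chen and E.~B.~Fox.
A complete recipe for stochastic gradient MCMC.
\emph{NIPS}, 2015.

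\bibitem[Mandt et~al.(2016)]{mhb16}
S.~Mandt, M.~D.~Hoffman and D.~M.~Blei.
A variational analysis of stochastic gradient algorithms.
\emph{ICML}, 2016. arXiv:1602.02666.

\bibitem[Mandt et~al.(2017)]{mhb17}
S.~Mandt, M.~D.~Hoffman and D.~M.~Blei.
Stochastic gradient descent as approximate Bayesian inference.
\emph{Journal of Machine Learning Research}, 18(134):1--35, 2017.

\bibitem[Negrea et~al.(2022)]{negrea22}
J.~Negrea, J.~Yang, H.~Feng, D.~M.~Roy and J.~H.~Huggins.
Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics.
arXiv:2207.12395, 2022.

\bibitem[Onizuka(2026)]{onizuka26}
T.~Onizuka.
Learning rate selection via weighted Fisher divergence.
arXiv:2606.26478, 2026.

\bibitem[Yaida(2019)]{yaida19}
S.~Yaida.
Fluctuation-dissipation relations for stochastic gradient descent.
\emph{ICLR}, 2019. arXiv:1810.00004.

\end{thebibliography}

\appendix

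\section{Fixed and Scalar Preconditioning}

Two further results of \citet{mhb16} are Theorem 1 in other coordinates.

\paragraph{Corollary (fixed preconditioner).}
\emph{For SGD with a fixed symmetric positive definite preconditioner $H$, the KL-optimal learning rate is $2DS/(N\Tr(CH))$.}

\medskip
\noindent\emph{Proof.} The process $H^{-1/2}\theta(t)$ follows Eq.~\ref{eq:ou} with $A$ replaced by $H^{1/2}AH^{1/2}$ and $B$ by $H^{1/2}B$. The same map takes $f$ to the posterior for this new Hessian. Apply Theorem 1, noting that $\Tr(H^{1/2}CH^{1/2})=\Tr(CH)$. \hfill\qedsymbol

\medskip
The choice $H=\operatorname{diag}(C)^{-1/2}$ gives their theorem on square root preconditioning.

\paragraph{Corollary (scalar SGFS).}
\emph{Among the preconditioners $H=hI$ in Eq.~\ref{eq:pre}, the KL-optimal one has $h=2D/(N\Tr V)$.}

\medskip
\noindent\emph{Proof.} The process $\theta(t/h)$ has the same stationary distribution as $\theta(t)$, and follows Eq.~\ref{eq:ou} with $\epsilon/S$ replaced by $h$ and $B$ by $V^{1/2}$. Apply Theorem 1. \hfill\qedsymbol

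\end{document}
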